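# Exact posterior concentration rates for Youden's index cutoff with few or many categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syring (2021) introduced a Gibbs posterior distribution for the Youden index cutoff between $k$ ordered diagnostic categories and bounded its concentration rate for fixed $k$. We improve that theorem in two ways. For fixed $k$ we prove a finite-sample bound that attains the minimax rate, whether the category probabilities are known or estimated. In the regular case with estimated probabilities, this improves $n^{-1/4}$ to $n^{-1/3}$. We then let $k$ grow. For balanced categories whose densities cross regularly, and every $k$ up to a small multiple of $\sqrt n$, the exact rate is
$$\min\{kn^{-1/3},\,n^{-1/6}\}+(k^2/n)^{3/8}.$$
The upper and lower bounds match up to constants at every distribution in the class. In particular, the rate does not depend on $k$ between $n^{1/6}$ and $n^{5/18}$, and consistency is lost at order $\sqrt n$. The proof represents the objective function as a last-passage percolation problem.

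## 1 Introduction

A continuous test yields a diagnosis once its scale has been cut into intervals, one for each category. Youden's criterion places the cuts so as to maximize the sum of the probabilities of correct classification; see Nakas et al. (2010) for more than two categories. The Gibbs posterior of Syring (2021) combines this criterion with prior information and needs no model for the test outcomes.

For example, cognitive impairment can be recorded in three categories or on a much finer staging scale. In a cohort study the prevalence of each stage must be estimated as well. It is natural to ask how much accuracy is lost by estimating the prevalences, and how much by refining the scale. Theorem 4.1 of Syring (2021) charges a polynomial price for the first and does not cover the second.

The closest earlier work concerns a fixed number of parameters. Hsieh and Turnbull (1996) studied the empirical two-category cutoff, an instance of the cube-root asymptotics of Kim and Pollard (1990). Merkl and Mohammadi (2007) gave cube-root lower bounds for the crossing point of two densities. Jun et al. (2015) found limit laws for quasi-posterior estimators in cube-root problems. Syring and Martin (2017) proved a Gibbs posterior rate for one threshold, with an unweighted loss and a marginal density bounded above and below. Syring and Martin (2023) treated general margin conditions, with logarithmic losses and a learning rate that depends on the margin exponent.

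We first show that estimating the prevalences has no effect on the rate, and that the resulting rate is minimax. Its exponent is the one suggested by M-estimation theory (van der Vaart, 1998, Theorem 5.52). Our principal result then determines the rate jointly in $n$ and $k$. Treating the cutoffs separately suggests $kn^{-1/3}$, which does not vanish once $k\ge n^{1/3}$. This is wrong beyond $k=n^{1/6}$, where the ordering of the cutoffs starts to matter. To our knowledge no rate was known in that range, either for the posterior or for the empirical cutoff.

Section 2 defines the cutoff and Section 3 the posterior. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in Appendices A and B.

## 2 Youden's index and cutoff

### 2.1 Multi-class setting

Let $X$ be the test outcome and $Y\in\{1,\dots,k\}$ the category. Write $p_l=P(Y=l)>0$, and let $F_l$ denote both the law and the distribution function of $X$ given $Y=l$. The cutoff $\theta^\star$ minimizes
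$$R(\theta)=\sum_{j=1}^{k-1}\{F_{j+1}(\theta_j)-F_j(\theta_j)\}$$
over $\Theta=\{\theta_1<\dots<\theta_{k-1}\}$. Put $D(\theta)=R(\theta)-R(\theta^\star)$. To compare different values of $k$ we use the root mean square norm, $\|u\|^2=(k-1)^{-1}\sum_j u_j^2$.

### 2.2 Classification intervals

Let $I_l(\theta)=(\theta_{l-1},\theta_l]$, where $\theta_0$ and $\theta_k$ are the ends of the test scale, and let $I_l^\star=I_l(\theta^\star)$. Rearranging the sum gives
$$R(\theta)=1-\sum_{l=1}^kF_l\{I_l(\theta)\}.\tag{1}$$
This form is the useful one when $k$ is large.

## 3 Posterior inference on the cutoff

### 3.1 Objective function

Let $N_l$ be the counting measure of the observed outcomes in category $l$, and set
$$R_n(\theta)=\sum_{j=1}^{k-1}\left\{\frac{N_{j+1}(-\infty,\theta_j]}{m_{j+1}}-\frac{N_j(-\infty,\theta_j]}{m_j}\right\},\qquad D_n(\theta)=R_n(\theta)-R_n(\theta^\star),$$
with $0/0=0$. Every result below holds in each of three designs:

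a) $n$ independent pairs $(X_i,Y_i)$ with known probabilities, $m_l=np_l$;

b) $n$ independent pairs with estimated probabilities, $m_l=N_l(\mathbb R)$;

c) independent case-control samples of fixed sizes $m_l=np_l$.

### 3.2 Gibbs posterior distribution for the cutoff

For a prior $\Pi$ and a learning rate $\omega>0$, the Gibbs posterior is
$$\Pi_{n,\omega}(d\theta)\propto e^{-n\omega R_n(\theta)}\,\Pi(d\theta).$$
It concentrates at rate $\varepsilon_n$ if the posterior probability of $\{\|\theta-\theta^\star\|>M_n\varepsilon_n\}$ vanishes in probability for every $M_n\to\infty$.

Below, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

## 4 Theoretical support

### 4.1 A fixed number of categories

The following is Assumption 4.1 of Syring (2021), with the constants named and the restriction $\gamma>1/2$ removed.

**Assumption 4.1.** There are $\gamma\ge\eta>0$, $\varepsilon_0\in(0,1]$ and $c_0,C_0>0$ such that:

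i. The ball of radius $\varepsilon_0$ about $\theta^\star$ lies in $\Theta$, and the prior has a density at least $c_0$ on it.

ii. With $r(\theta)=\min(\|\theta-\theta^\star\|,\varepsilon_0)$, every $\theta\in\Theta$ satisfies
$$D(\theta)\ge c_0r(\theta)^\gamma,\qquad \rho(\theta):=\sum_{j=1}^{k-1}\sum_{l=j}^{j+1}|F_l(\theta_j)-F_l(\theta_j^\star)|\le C_0r(\theta)^\eta.$$

**Theorem 4.1.** *Let Assumption 4.1 hold. For every $n$ and $0<\varepsilon\le\varepsilon_0$, with probability at least $1-C\exp(-cn\varepsilon^{2\gamma-\eta})$,*
$$\Pi_{n,\omega}(\|\theta-\theta^\star\|>\varepsilon)\le C(n\omega)^{(k-1)/\eta}\exp(-cn\omega\varepsilon^\gamma)\quad\text{for all }\omega\ge1/n.$$
*If also $D\le C_0r^\gamma$ and the prior density is at most $C_0$ on the ball, the factor $(n\omega)^{(k-1)/\eta}$ can be deleted. The constants depend only on $k$, $\min_lp_l$ and the constants in the assumption.*

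Thus, for $n\omega_n\to\infty$, the posterior concentrates at rate
$$r_n+\{\log(n\omega_n)/(n\omega_n)\}^{1/\gamma},\qquad r_n=n^{-1/(2\gamma-\eta)}.$$
For a fixed learning rate this is of order $r_n$ when $\gamma>\eta$. When $\gamma=\eta$ we have $D\le\rho\le C_0r^\gamma$, so a locally bounded prior density again gives $r_n$. Neither $r_n$ nor the order of the exponent in the exceptional probability can be improved.

**Theorem 4.2.** *Fix $k$, the $p_l$, and $\gamma\ge\eta>0$. For suitable constants in Assumption 4.1 ii, the following hold.*

*a) For each $0<\varepsilon\le1/4$ there are two distributions satisfying that condition with the following property. For any data-dependent probability measure $\widetilde\Pi$, under one of the two,*
$$P\{\widetilde\Pi(\|\theta-\theta^\star\|\ge\varepsilon)\ge1/2\}\ge\tfrac14\exp(-Cn\varepsilon^{2\gamma-\eta}).$$

*b) If $k=2$ and $\gamma>\eta$, there is a single distribution satisfying that condition at which the Gibbs posterior concentrates at no rate $o(r_n)$. This holds for every fixed $\omega$ and every prior satisfying Assumption 4.1 i.*

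With estimated probabilities, the earlier theorem gives at best $n^{-1/(2\gamma)}$, which is polynomially slower than $r_n$ for all $\gamma$ and $\eta$. With known probabilities it gives $n^{-1/(2\gamma-1)}+(\log n/n)^{1/\gamma}$, which is polynomially slower when $\eta>1$. When $\eta<\min(1,\gamma)$, that expression is smaller than $r_n$, and Theorem 4.2 b) shows that the earlier statement needs correcting. Its bracketing argument implicitly uses bounded densities.

### 4.2 A growing number of categories

We now take the regular case $\gamma=2$, $\eta=1$, and let $k$ and the distributions depend on $n$. When a severity scale is divided into $k$ grades, neighboring densities differ by order $1/k$.

**Assumption 4.2.** The test scale is $[0,1]$, and $\Theta$ is restricted to $(0,1)^{k-1}$. There are $c_0,C_0>0$, independent of $n$ and $k$, such that:

i. The prior density is at least $n^{-C_0k}$ on $\Theta$.

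ii. Each $p_l$ equals $1/k$, each $F_l$ has a density with $c_0\le f_l\le C_0$, and
$$c_0\le\frac{k\{f_{j+1}(x)-f_j(x)\}}{x-\theta_j^\star}\le C_0\qquad(x\ne\theta_j^\star,\ 1\le j<k).$$

iii. The scaled probabilities of correct classification, $w_l=kF_l(I_l^\star)$, satisfy
$$c_0\le w_l\le C_0\quad(2\le l\le k-1),\qquad \sum_{l=2}^{k-2}|w_{l+1}-w_l|\le C_0.$$

**Theorem 4.3.** *Let Assumption 4.2 hold, and put*
$$\varepsilon_{n,k}=\min\{kn^{-1/3},\,n^{-1/6}\}+(k^2/n)^{3/8}.$$
*There are positive constants $c,C,\kappa_0,n_0$, depending only on $c_0$ and $C_0$, with the following property. If $n\ge n_0$, $2\le k\le\kappa_0\sqrt n$, and the possibly data-dependent learning rate satisfies $\omega_n\ge Cn^{-1/3}\log n$, then*
$$E\int\|\theta-\theta^\star\|^2\,\Pi_{n,\omega_n}(d\theta)\le C\varepsilon_{n,k}^2
\quad\text{and}\quad
E\,\Pi_{n,\omega_n}(\|\theta-\theta^\star\|>c\,\varepsilon_{n,k})\ge c.$$
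*Both bounds also hold for a point mass at any minimizer of $R_n$.*

Within this range, the posterior is therefore consistent if and only if $k=o(\sqrt n)$. There are three regimes, interpreted informally in the last column.

| Number of categories | Exact rate | Main source of error |
|---|---|---|
| $k\le n^{1/6}$ | $kn^{-1/3}$ | Each cutoff fluctuates separately |
| $n^{1/6}\le k\le n^{5/18}$ | $n^{-1/6}$ | Blocks of cutoffs move together |
| $n^{5/18}\le k\le\kappa_0\sqrt n$ | $(k^2/n)^{3/8}$ | Outer cutoffs spread into the two wide end intervals |

To see where last-passage percolation enters, sort the patients by test outcome. By (1), when the $m_l$ are equal, minimizing $R_n$ amounts to finding a longest weakly increasing subsequence of their labels. Such subsequences are related to random matrices (Tracy and Widom, 2001), and their limiting shape can be bent by an uneven density (Deuschel and Zeitouni, 1995). Our task is to balance these effects against the excess risk, up to constants.

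## 5 Examples

### 5.1 Three kinds of crossing

The table compares rates for fixed $k$, a fixed learning rate, and a locally bounded prior density.

| Densities at the cutoff | $(\gamma,\eta)$ | Earlier rate, $p_l$ known | Earlier rate, $p_l$ estimated | Theorem 4.1 |
|---|---|---|---|---|
| Positive, crossing transversally | $(2,1)$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/3}$ |
| Jumping across each other | $(1,1)$ | $n^{-1}\log n$ | $n^{-1/2}$ | $n^{-1}$ |
| Vanishing linearly, with different slopes | $(2,2)$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/2}$ |

### 5.2 A graded severity scale

Let $f_0$ be a positive Lipschitz density on $[0,1]$. Put $\psi(s)=\log\int e^{sx}f_0(x)\,dx$ and
$$f_l(x)=\exp\{xl/k-\psi(l/k)\}f_0(x).$$
Then $\theta_j^\star=k\{\psi((j+1)/k)-\psi(j/k)\}$ and $f_{j+1}(x)/f_j(x)=\exp\{(x-\theta_j^\star)/k\}$. This gives Assumption 4.2 ii.

The quantity $k(\theta_l^\star-\theta_{l-1}^\star)$ is an average of $\psi''$, so the interior $w_l$ are bounded above and below. Moreover,
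$$w_l=\psi''(l/k)f_l\{\psi'(l/k)\}+O(1/k).$$
The first term is a Lipschitz function of $l/k$, which gives iii. Condition i holds for the order statistics of independent draws from a fixed normal distribution truncated to $(0,1)$. All three regimes thus occur in an ordinary exponential family.

## 6 Discussion

For a fixed number of categories, the Gibbs posterior attains the minimax rate without knowledge of the prevalences. For many categories, the ordering of the cutoffs keeps it consistent well beyond the range suggested by a separate analysis of each cutoff.

Theorem 4.3 gives the exact rate of this procedure, and it is not a minimax statement. A method that pools neighboring categories may do better. The proof uses balanced categories so that the approximating Brownian motions have equal variances, and the unbalanced case remains open. We have not addressed the coverage of credible sets or the covariate-adjusted cutoff.

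## Appendix A. Proofs of Theorems 4.1 and 4.2

### A.1 Preliminary results

**Lemma 1.** *Let $m=\min_lm_l>0$, $0<z\le1$ and $x>0$. With probability at least $1-16ke^{-x}$, conditionally on the category counts in design b),*
$$|D_n(\theta)-D(\theta)|\le z\rho(\theta)+\frac{2kx}{mz}\qquad\text{for all }\theta.$$

*Proof.* Let $N$ be a unit-rate Poisson process. Since $e^{\pm z}-1\mp z\le z^2$, the maximal inequality for its exponential martingales gives, for either sign,
$$P[\pm\{N(s)-s\}>zs+x/z\text{ for some }s\ge0]\le e^{-x}.\tag{2}$$

Fix $j$ and $l\in\{j,j+1\}$. Let $I$ range over one of the nested families $(\theta_j^\star,t]$ or $(t,\theta_j^\star]$, and consider the event that
$$\pm\{N_l(I)-m_lF_l(I)\}>zm_lF_l(I)+x/z\quad\text{for some }I.$$
The relevant sample size is $n$ in design a) and $m_l$ otherwise. If it is replaced by a Poisson variable with the same mean, keeping $m_l$ fixed in the display, then (2) bounds the probability by $e^{-x}$.

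The event is monotone in the sample size, and an integer Poisson mean is also a median. Hence the original probability is at most $2e^{-x}$. Take a union over the $8(k-1)$ events, divide by $m_l$, and sum over $(j,l)$. ∎

### A.2 Proof of Theorem 4.1

We may assume $m\ge n\min_lp_l/2$, since in design b) this fails with probability at most $ke^{-cn}$. Apply Lemma 1 with $z=b\varepsilon^{\gamma-\eta}$ and $x=b^2m\varepsilon^{2\gamma-\eta}$. Because $\varepsilon^{\gamma-\eta}r^\eta\le r^\gamma+\varepsilon^\gamma$, a small enough constant $b$ gives, with the stated probability,
$$|D_n-D|\le D/2+c_0\varepsilon^\gamma/16\quad\text{on }\Theta.$$
Outside the ball of radius $\varepsilon$ this implies $D_n\ge D/4+3c_0\varepsilon^\gamma/16$. So, for every $\beta=n\omega\ge1$,
$$\Pi_{n,\omega}(\|\theta-\theta^\star\|>\varepsilon)\le e^{-\beta c_0\varepsilon^\gamma/8}\,\frac{\int e^{-\beta D/4}\,d\Pi}{\int e^{-3\beta D/2}\,d\Pi}.$$

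The numerator is at most one. Since $D\le C_0r^\eta$, the ball of radius $\varepsilon_0\beta^{-1/\eta}$ contributes at least $c\beta^{-(k-1)/\eta}$ to the denominator. This proves the first claim.

Under the additional conditions, the denominator is at least $c\beta^{-(k-1)/\gamma}$ and the numerator is at most $C\beta^{-(k-1)/\gamma}+e^{-c\beta}$. Their ratio is then bounded. ∎

### A.3 Proof of Theorem 4.2

*Part a).* For $|t|\le1$ and $\tau=\pm1$, put
$$\Delta(t)=\min(|t-\varepsilon|,|t+\varepsilon|),\qquad q_\tau(t)=\tfrac12\operatorname{sign}(t-\tau\varepsilon)\Delta(t)^{\gamma-\eta}.$$
For $1\le j<k$ and $b=\eta/24$, define
$$f_j(6j+t)=b\Delta(t)^{\eta-1}\{1-q_\tau(t)\},\qquad f_{j+1}(6j+t)=b\Delta(t)^{\eta-1}\{1+q_\tau(t)\}.$$
This assigns mass at most $1/2$ to each category. Spread the remaining mass of category $l$ uniformly over $[6l-4,6l-2]$. Then $F_{j+1}-F_j$ is nonincreasing to the left of $\theta_j^\star=6j+\tau\varepsilon$ and nondecreasing to its right.

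Consider an interval of length $s\le1/2$ with endpoint $\tau\varepsilon$. On it $\Delta\le s$, and $\Delta\ge s/8$ on at least half of it. Also, $\Delta$ has slopes $\pm1$ and takes each value at most four times. Hence the integral of $\Delta^{a-1}$ over the interval is of order $s^a$ for each $a>0$, uniformly in $\varepsilon$. Taking $a=\gamma$ and $a=\eta$ verifies Assumption 4.1 ii.

The two versions of $f_l$ differ only where $|t|<\varepsilon$ and on the uniform part, whose mass changes by $O(\varepsilon^\gamma)$. Their chi-squared divergence is therefore at most
$$C\int_{-\varepsilon}^{\varepsilon}\Delta^{2\gamma-\eta-1}+C\varepsilon^{2\gamma}\le C\varepsilon^{2\gamma-\eta}.$$
The Kullback–Leibler divergence $\mathrm{KL}$ between the two sample laws is thus at most $Cn\varepsilon^{2\gamma-\eta}$.

The two cutoffs are $2\varepsilon$ apart, so $\widetilde\Pi$ cannot give mass above $1/2$ to both open balls of radius $\varepsilon$. Every test between two laws has an error probability of at least $e^{-\mathrm{KL}}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). This proves a).

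*Part b).* Use the same construction with $\varepsilon=0$. The variable $D_n(\theta^\star+r_n)$ has mean and standard deviation of order $r_n^\gamma$, conditionally on typical counts in design b). Since $nr_n^\eta\to\infty$, the central limit theorem shows that it is below $-r_n^\gamma$ with probability bounded away from zero. With probability tending to one, $D_n$ is constant on the interval of length $n^{-2-2/\eta}$ to the right of that point.

Let $\delta_n\to0$, as slowly as we please. Lemma 1 with $z=r_n^{\gamma-\eta}\delta_n^{-\eta/2}$ and $x=\delta_n^{-\eta/4}$ shows that $D_n=o_P(r_n^\gamma)$ uniformly on $|\theta-\theta^\star|\le\delta_nr_n$. With probability bounded away from zero, this interval therefore has posterior mass at most
$$Cn^{2+2/\eta}\exp(-\omega nr_n^\gamma/2).$$
The bound vanishes because $nr_n^\gamma$ is a positive power of $n$. ∎

## Appendix B. Proof of Theorem 4.3

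Constants in this appendix do not depend on $n$ or $k$.

Several devices come from the percolation literature. Lemma 3 lengthens a path to control its free endpoints, as in Basu et al. (2014). Lemma 4 follows the curvature argument of Johansson (2000). The loss of weight under confinement was studied for a strip by Dey et al. (2024). Strong approximation of passage times appears in Bodineau and Martin (2005) and Baik and Suidan (2005). We prove the versions needed here.

### B.1 Preliminary results

Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions, called *lines*. A *path* on lines $1,\dots,q$ from $s$ to $t$ is a sequence $s=t_0\le\dots\le t_q=t$. Its *weight* is $\sum_l\{B_l(t_l)-B_l(t_{l-1})\}$. Write $L_q(s,t)$ for the largest weight, and use the same symbol for any $q$ consecutive lines.

Let $\Lambda_q$ be the largest eigenvalue of a $q\times q$ matrix from the Gaussian unitary ensemble with entries of unit variance, and put $\chi_q=q^{1/6}(\Lambda_q-2\sqrt q)$. We use three published facts.

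* $L_q(0,t)$ has the law of $\sqrt t\,\Lambda_q$ (Baryshnikov, 2001; Gravner et al., 2001).
* $\chi_q$ converges in law to the distribution of Tracy and Widom (1994), whose mean is negative, about $-1.77$.
* For $0<y\le1$, $P\{\Lambda_q\ge2\sqrt q(1+y)\}\le Ce^{-cqy^{3/2}}$ and $P\{\Lambda_q\le2\sqrt q(1-y)\}\le Ce^{-cq^2y^3}$ (Ledoux and Rider, 2010, Theorem 1).

Together with Gaussian concentration for $y>1$, they give, for $a>0$,
$$L_q(0,q/a^2)\overset{d}{=}\frac{2q+q^{1/3}\chi_q}{a},\qquad \sup_qE\chi_q^2<\infty,\qquad\lim_qE\chi_q<0.\tag{3}$$

By the Gaussian Poincaré inequality, the supremum of a Gaussian process has variance at most the largest variance of the process. We also use $(U-y)_+\le U^2/y$ for $y>0$, and its consequence
$$E(U-y)_+\le\operatorname{Var}(U)/(y-EU)\qquad(y>EU).\tag{4}$$

**Lemma 2.** *For an interval $I$, let $\bar L_q(I)=\sup\{L_q(s,t):s\le t\text{ in }I\}$. Then $E\bar L_q(I)^2\le Cq|I|$ and $\operatorname{Var}\bar L_q(I)\le|I|$. For $\beta>0$,*
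$$E\sup_{y\ge0}\{\bar L_q([0,y])-\beta y^2\}\le Cq^{2/3}\beta^{-1/3},$$
*and the same holds with $[-y,0]$ in place of $[0,y]$.*

*Proof.* Extend a path to the ends of $I$ along its first and last lines. This bounds $\bar L_q(I)\ge0$ by the passage time across $I$ plus the oscillations of $B_1$ and $B_q$ on $I$. The second moment bound follows from (3), and the variance bound from the Poincaré inequality.

Put $y_0=(q/\beta^2)^{1/3}$. The range $y\le y_0$ contributes at most $C\sqrt{qy_0}$. On $2^iy_0\le y\le2^{i+1}y_0$, the positive part of the supremum has mean at most $Cq2^iy_0/(\beta4^iy_0^2)$. Sum over $i\ge0$. ∎

**Lemma 3.** *Let $1\le q'\le q$, $a>0$, $s=q/a^2$ and $s'=q'/a^2$. Let $\Xi$ be the maximum of*
$$L_q(u,s+v)-2q/a-a(v-u)-a(u^2+v^2)/s'$$
*over $|u|,|v|\le s'$ with $u\le s+v$. Then*
$$aE\Xi\le(q+2q')^{1/3}E\chi_{q+2q'}+C(q')^{1/3},\qquad a^2E\Xi_+^2\le Cq^{2/3}.$$

*Proof.* Add $q'$ independent lines below the given ones and $q'$ above. Let $\widetilde L$ be the passage time on all these lines from $-s'$ to $s+s'$. Choose a measurable maximizer $(u,v)$, which depends only on the middle lines. Then $\widetilde L$ is at least the sum of the passage times over $[-s',u]$, $[u,s+v]$ and $[s+v,s+s']$ on the three groups of lines.

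We have
$$\sqrt{1+y}\ge1+y/2-y^2/2\qquad(y\ge-1).\tag{5}$$
By (3) and (5), given the middle lines, the first of the three passage times has mean at least
$$2q'/a+au-au^2/s'-C(q')^{1/3}/a.$$
The third satisfies the same bound with $-v$ in place of $u$. Hence
$$\Xi\le E\{\widetilde L-2(q+2q')/a\mid\text{middle lines}\}+C(q')^{1/3}/a.$$
Both claims follow from (3) and Jensen's inequality. ∎

**Lemma 4.** *A path attaining $L_q(0,s)$ satisfies $E(t_j-js/q)^2\le Cs^2q^{-2/3}$ for every $j$.*

*Proof.* By scaling, take $s=q$. We first show that, for $1\le p\le q$,
$$E\sup_{0\le y\le q}\{L_p(0,y)-2\sqrt{py}-\tfrac12(\sqrt y-\sqrt p)^2\}\le Cq^{1/3}.\tag{6}$$
Put $h=p^{-1/3}$ and $y_i=p(1+h)^i$ for $i\in\mathbb Z$. Let $U_i$ be the supremum of $\{L_p(0,y)-2\sqrt{py}\}_+$ over $[y_i,y_{i+1}]$.

Apply Lemma 3 with both numbers of lines equal to $p$, and with $s=y_i$, $u=0$ and $0\le v\le hy_i$. By (5), $U_i\le\Xi_++2p^{1/3}/a$, where $a^2=p/y_i$. Thus $EU_i^2\le Chy_i$.

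The intervals $i=-1,0$ contribute at most $Cp^{1/3}$ to (6). Any other interval contributes at most $EU_i^2/\beta_i$, where $\beta_i$ is the minimum of $\frac12(\sqrt y-\sqrt p)^2$ on it. This ratio is at most
$$\frac{C}{hi^2}\ \text{ if }|i|\le2/h,\qquad Ch(1+h)^i\ \text{ if }i<-2/h,\qquad Ch\ \text{ if }i>2/h.$$
At most $Ch^{-1}\log q$ intervals of the last kind meet $[0,q]$. The total is at most $C(p^{1/3}+1+\log q)$, which proves (6).

For $1\le j<q$, apply (6) to the first $j$ lines and, after reversing time and the order of the lines, to the last $q-j$. Put
$$\phi(y)=(\sqrt y-\sqrt j)^2+(\sqrt{q-y}-\sqrt{q-j})^2.$$
Since $2\sqrt{jy}+2\sqrt{(q-j)(q-y)}=2q-\phi(y)$, we obtain
$$EL_q(0,q)\le2q-\tfrac12E\phi(t_j)+Cq^{1/3}.$$
By (3), $E\phi(t_j)\le Cq^{1/3}$. Finally, $\phi(y)\ge(y-j)^2/(4q)$. ∎

**Lemma 5.** *Let $a$ range over a compact subset of $(0,\infty)$, and put $s=q/a^2$. There are $A,c,q_0>0$ such that, for $q\ge q_0$,*
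$$E\sup_{u\le s+v}\{L_q(u,s+v)-a(v-u)-A(u^2+v^2)/q\}\le2\sqrt{qs}-cq^{1/3}.$$

*Proof.* In Lemma 3 take $q'=\lceil\delta q\rceil$. By (3), a small fixed $\delta$ gives $E\Xi\le-cq^{1/3}$ for large $q$. Now $s'\asymp q$, so $A/q\ge a/s'$ for large $A$. The supremum over $|u|,|v|\le s'$ is then at most $2q/a+\Xi$, a quantity that is at least $L_q(0,s)$.

Let $U$ be the supremum over the remaining $(u,v)$. The full supremum is at most
$$2q/a+\Xi+U_++\{-L_q(0,s)\}_+.$$
By (4), the last term has bounded mean.

On the shell $y\le\max(|u|,|v|)\le2y$, with $y=2^is'$, the expression to be maximized is at most
$$\bar L_q([-2y,s+2y])+4ay-Ay^2/q.$$
By Lemma 2, the first term has mean and variance at most $Cy$. For large $A$, (4) bounds the mean of the positive part of this expression by $Cq/y\le C2^{-i}$. Hence $EU_+\le C$. The bounded terms are absorbed when $q$ is large. ∎

### B.2 The penalized maximum

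Let $g=\max_lf_l$. By Assumption 4.2 ii, $g=f_l$ almost everywhere on $I_l^\star$. Together with (1), that condition gives
$$D(\theta)=\sum_l\int_{I_l(\theta)}(g-f_l)=\sum_j\int_{\theta_j^\star}^{\theta_j}(f_{j+1}-f_j)\asymp\|\theta-\theta^\star\|^2.\tag{7}$$
Since $f_{j+1}-f_j$ integrates to zero, it also forces $c\le\theta_j^\star\le1-c$. Thus $w_1\asymp w_k\asymp k$.

Change variables to $t_j=k\int_0^{\theta_j}g$. Then $t$ is a path on $k$ lines from $0$ to $T=k\int_0^1g\asymp k$, and $t_l^\star-t_{l-1}^\star=w_l$. For $u=t-t^\star$,
$$|u|^2:=\sum_ju_j^2\asymp k^3\|\theta-\theta^\star\|^2.\tag{8}$$
Let $W(t)$ be the Brownian weight of this path, and define
$$V(t)=W(t)-W(t^\star),\qquad Z(\lambda)=\max_t\{V(t)-\lambda|u|^2\}.$$
The function $Z$ is nonnegative and nonincreasing. Since $EW(t^\star)=0$, we may replace $V$ by $W$ when computing $EZ$.

**Lemma 6.** *a) For all $\lambda>0$, $EZ(\lambda)^2\le Ck^2\lambda^{-2/3}$. For $\lambda\ge\lambda_1>0$, $EZ(\lambda)\ge ck\lambda^{-1/3}$, where $c$ may depend on $\lambda_1$.*

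*b) Put $S=2\sum_{l=2}^{k-1}\sqrt{w_l}$. There are $C_1>0$ and $\lambda_0\in(0,1)$ such that, for $C_1k^{-2}\le\lambda\le\lambda_0$,*
$$c\lambda^{-1/2}-Ck\lambda^{1/3}\le EZ(\lambda)-S\le C\lambda^{-1/2}-ck\lambda^{1/3}.$$

*Proof of a).* We have
$$V(t)=\sum_j\{(B_j-B_{j+1})(t_j)-(B_j-B_{j+1})(t_j^\star)\}.$$
For the upper bound, drop the ordering. By Brownian scaling, each coordinate's penalized supremum is distributed as $\lambda^{-1/3}$ times a fixed square-integrable variable. Apply Minkowski's inequality.

For the lower bound, restrict to $0\le u_j\le\delta\lambda^{-2/3}$. For small $\delta$ the ordering is automatic. Hence $EZ(\lambda)\ge(k-1)(c\sqrt\delta-\delta^2)\lambda^{-1/3}$, and the coefficient is positive for small $\delta$.

*Proof of the lower bound in b).* Put $q=\lceil\delta\lambda^{-1/2}\rceil$, with $\delta$ small. The range of $\lambda$ can be chosen so that $\lambda q^2\le4\delta^2$ and $q\le\min(k-2,w_1)$. Split lines $2,\dots,k-1$ into consecutive blocks of sizes $q_b\in[q,2q]$. Let $o_b$ be the oscillation of $w_l$ on block $b$, so that $\sum_bo_b\le C_0$.

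Fix $t_j=t_j^\star$ at the ends of the blocks, except that $t_1=t_1^\star-q$. Within each block use a path of largest weight. Lines $1$ and $k$ contribute mean zero.

By (3), a block of duration $s_b$ has expected weight at least $2\sqrt{q_bs_b}-Cq^{1/3}$. By concavity, $\sqrt{q_bs_b}$ is at least the sum of $\sqrt{w_l}$ over the block. The extra duration of the first block adds at least $cq$. Therefore
$$EW(t)\ge S+cq-Ckq^{-2/3}.$$

On block $b$, linear interpolation between the fixed points differs from $t^\star$ by at most $2qo_b$, plus $q$ on the first block. Lemma 4 now gives $E|u|^2\le Cq^3+Ckq^{4/3}$. Hence
$$EZ(\lambda)\ge S+(c-C\delta^2)q-Ckq^{-2/3},$$
with constants independent of $\delta$. Fix $\delta$ small enough that $c-C\delta^2>0$.

*Proof of the upper bound in b).* Take $A$ from Lemma 5 for $a\in[C_0^{-1/2},c_0^{-1/2}]$, and put $q=\lceil(6A/\lambda)^{1/2}\rceil$. The range of $\lambda$ can be chosen so that $q_0\le q\le k/6$. Then
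$$\lambda|u|^2\ge\frac1q\sum_{r=1}^q\Bigl\{\frac\lambda2|u|^2+\frac{3A}q\sum_{j\equiv r\ (\mathrm{mod}\ q)}u_j^2\Bigr\}.\tag{9}$$
The maximum of an average is at most the average of the maxima. It is therefore enough to bound, for each $r$, the expected maximum of $W$ minus the penalty in braces.

Let $r=j_0<\dots<j_J\le k-1$ be the indices congruent to $r$. Then $J\ge k/(2q)$.

*Interior blocks.* For $1\le b\le J$, block $b$ consists of lines $j_{b-1}+1,\dots,j_b$. Let $s_b$ be the sum of $w_l$ over it, and put $a_b=\sqrt{q/s_b}$. By Lemma 5, the weight of any path on this block is at most
$$\Xi_b+a_b(u_{j_b}-u_{j_{b-1}})+\frac Aq(u_{j_{b-1}}^2+u_{j_b}^2).$$
Here $\Xi_b$ does not depend on the path, and $E\Xi_b\le2\sqrt{qs_b}-cq^{1/3}$.

The quantity $\sqrt{qs_b}$ exceeds the sum of $\sqrt{w_l}$ over the block by at most $Cq$ times the oscillation of $w_l$ there. Assumption 4.2 iii thus gives
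$$\sum_bE\Xi_b\le S+Cq-ckq^{-2/3}.$$
With $a_0=a_{J+1}=0$, it also gives $\sum_b(a_b-a_{b+1})^2\le C$. After summation by parts, the linear terms total
$$\sum_{b=0}^J(a_b-a_{b+1})u_{j_b}\le\frac Aq\sum_{b=0}^Ju_{j_b}^2+Cq.$$

*End blocks.* We claim that the weight on lines $1,\dots,r$ is at most
$$U+\frac\lambda4|u|^2+\frac Aqu_r^2,\qquad EU\le Cq,\tag{10}$$
where $U$ does not depend on the path.

On line 1, the term $B_1(t_1^\star)-B_1(0)$ has mean zero. The supremum of $B_1(t_1)-B_1(t_1^\star)-\lambda u_1^2/8$ has mean at most $C\lambda^{-1/3}\le Cq$.

Cut the path on lines $2,\dots,r$ at time $t_1^\star$. The later part lies in $[t_1^\star,t_1^\star+y]$, where $y=C_0q+|u_r|$. Lemma 2 with $\beta=A/(2q)$ bounds its weight by $Au_r^2/q$ plus a variable of mean at most $Cq$.

For the earlier part, put $y_j=(t_1^\star-t_j)_+$. This sequence is nonincreasing and $y_j\le|u_j|$, so $\sum_{2^i<r}2^iy_{2^i}^2\le2|u|^2$. On lines $2^i<l\le\min(2^{i+1},r)$, the earlier part lies in $[t_1^\star-y_{2^i},t_1^\star]$. Apply Lemma 2 to this group with $\beta=\lambda2^i/16$. The penalties sum to at most $\lambda|u|^2/8$. The expected suprema sum to at most
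$$C\sum_{2^i<r}2^{i/3}\lambda^{-1/3}\le Cq.$$

This proves (10). The last block has $k-j_J\le q$ lines and is treated symmetrically.

The penalties used in all these bounds total at most the expression in braces in (9). Hence $EZ(\lambda)\le S+Cq-ckq^{-2/3}$, as required. ∎

**Lemma 7.** *Fix $0<c_1<c_2$, and put $\Psi=k\min(\lambda^{1/3},\lambda^{-1/3})+\lambda^{-1/2}$. There is $K>c_2$ such that, whenever $\lambda k^2$ is large enough,*
$$E\{Z(c_1\lambda)-Z(c_2\lambda)\}\le C\Psi,\qquad P\{Z(c_2\lambda)-Z(K\lambda)\ge c\Psi\}\ge c.$$

*Proof.* If $K_1>c_2$ and $K_1\lambda\le\lambda_0$, Lemma 6 b) gives the first claim. It also gives
$$E\{Z(c_2\lambda)-Z(K_1\lambda)\}\ge(cK_1^{1/3}-C)k\lambda^{1/3}+(c-CK_1^{-1/2})\lambda^{-1/2}.$$
Fix $K_1$ so that both coefficients are positive. This mean is then of order $\Psi$, the upper bound again coming from Lemma 6 b).

The Poincaré inequality bounds the variance of the difference by $Ck$, while
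$$\Psi\ge(k\lambda^{1/3})^{3/5}(\lambda^{-1/2})^{2/5}=k^{3/5}.$$
The second moment is therefore at most $C\Psi^2$. The Paley–Zygmund inequality gives the second claim with $K_1$.

If $\lambda>\lambda_0/K_1$, then $\Psi\asymp k\lambda^{-1/3}$, and Lemma 6 a) gives the first claim. For a large constant $K_2$, it also shows that $Z(c_2\lambda)-Z(K_2\lambda)$ has mean at least $c\Psi$ and second moment at most $C\Psi^2$. Apply the Paley–Zygmund inequality again. By monotonicity, $K=\max(K_1,K_2)$ serves in both cases. ∎

### B.3 Gaussian approximation of the objective function

We use the strong approximation of Komlós et al. (1976); see Ethier and Kurtz (1986, Section 7.5). For $\nu\ge2$, a unit-rate Poisson process $N$ can be coupled with a Brownian motion $B$ so that
$$P\Bigl\{\sup_{s\le\nu}|N(s)-s-B(s)|>C\log\nu+x\Bigr\}\le Ce^{-cx}\qquad(x>0).\tag{11}$$
Put $m=n/k$, $\kappa=k/\sqrt n$ and $\zeta=C_2\sqrt{(\log n)/m}$, where $C_2$ is a large constant.

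**Lemma 8.** *For large $n$ and $\kappa\le1/2$, the data can be coupled with the Brownian lines so that, outside an event of probability at most $n^{-2}$,*
$$|D_n(\theta)-D(\theta)+\sigma V(t)|\le\tfrac34D(\theta)+\xi\qquad\text{for all }\theta.$$
*Here $\sigma=\sqrt{(1+\zeta)/n}$, $\xi\ge0$, and*
$$E\xi\le C\{\kappa^2\log(1/\kappa)+\min(\zeta,k^2\zeta^2)\}.$$

*Proof. Step 1: a common Poisson intensity.* For each $l$, take an independent unit-intensity Poisson process of points $(x,y)$ in $[0,1]\times[0,\infty)$, independent of the category counts. Order its points by $y/f_l(x)$. Their first coordinates are then independent with density $f_l$. Take the required number of initial points as the sample from category $l$.

Put $\bar m=(1+\zeta)m$. Let $\bar N_l$, $M_l$ and $H_l$ count the first coordinates of the points in the respective regions
$$y\le\bar mg(x),\qquad \bar mf_l(x)<y\le\bar mg(x),\qquad(1-\zeta)mf_l(x)<y\le\bar mf_l(x).$$
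By Bernstein's inequality, outside an event of probability at most $n^{-2}$, every $l$ satisfies $|m/m_l-1|\le\zeta$ and $0\le\bar N_l-M_l-N_l\le H_l$ as measures.

Write $I_l=I_l(\theta)$. As in (1), $-D_n=\sum_l\{N_l(I_l)-N_l(I_l^\star)\}/m_l$. Since $M_l(I_l^\star)=0$,
$$\Bigl|mD_n+\sum_l\{\bar N_l(I_l)-\bar N_l(I_l^\star)\}-\sum_lM_l(I_l)\Bigr|\le\sum_l(H_l+\zeta\bar N_l)(I_l\triangle I_l^\star).\tag{12}$$

*Step 2: the removed points.* Partition $[0,1]$ into at most $Cm$ intervals, each of mass at most one under the intensity $\bar mg$. The ordered cutoffs can be allocated to these intervals in at most $\exp\{Ck\log(m/k)\}$ ways.

Let $Q(\theta)$ be any of the three sums
$$\sum_lM_l(I_l),\qquad\sum_lH_l(I_l\triangle I_l^\star),\qquad\sum_l\bar N_l(I_l\triangle I_l^\star).$$
For a fixed allocation, each set involved is determined outside two intervals of the partition. So $Q(\theta)$ lies between two Poisson variables that depend only on the allocation and whose means differ by at most $2k$. Inequality (2) with $z=1/2$ and a union bound give
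$$|Q(\theta)-EQ(\theta)|\le\tfrac12EQ(\theta)+\xi_1\quad\text{for all }\theta,\qquad E\xi_1\le Ck\log(m/k).$$

By (7), the first sum has mean $\bar mD$. For large $n$ it therefore differs from $mD$ by at most $\frac58mD+\xi_1$.

Next, $\sum_l|I_l\triangle I_l^\star|\le2\min(1,\sum_j|\theta_j-\theta_j^\star|)\le C\min(1,k\sqrt D)$. The right side of (12) is thus at most
$$Cm\zeta\min(1,k\sqrt D)+2\xi_1\le\tfrac18mD+Cm\min(\zeta,k^2\zeta^2)+2\xi_1.$$

*Step 3: Brownian lines.* On the $t$ scale, the $\bar N_l$ are independent Poisson processes with common rate $\nu=\bar m/k\ge4$. Apply (11) independently on each line and each unit time interval, and concatenate the Brownian increments. The error on one such segment is at most $C\log\nu$ plus a variable with an exponential tail. These variables are independent.

The segments visited by a path form an up-right lattice path of length at most $Ck$. There are at most $2^{Ck}$ such lattice paths. An exponential moment bound therefore shows that the largest total error has mean at most $Ck\log\nu$.

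Every path has the same expected count $\nu T$. Hence, uniformly in $\theta$,
$$\Bigl|\sum_l\{\bar N_l(I_l)-\bar N_l(I_l^\star)\}-\sqrt\nu\,V(t)\Bigr|\le\xi_2,\qquad E\xi_2\le Ck\log\nu.$$
Insert these bounds in (12) and divide by $m$, noting that $k/m=\kappa^2$ and $\sqrt\nu/m=\sigma$. ∎

### B.4 Proof of Theorem 4.3

Put $\lambda=\sqrt n/k^3$. Then $\lambda k^2=1/\kappa$, so Lemma 7 applies when $\kappa_0$ is small. By (7) and (8),
$$\sigma\lambda|u|^2\asymp D(\theta)\asymp\|\theta-\theta^\star\|^2,\qquad\sigma\Psi\asymp\min(k^2n^{-2/3},n^{-1/3})+\kappa^{3/2}\asymp\varepsilon_{n,k}^2.\tag{13}$$

*Posterior draws nearly minimize $R_n$.* Let $\widehat D=R_n-\min R_n$. Outside an event of probability $Cn^{-2}$, all gaps between the observations and the endpoints $0,1$ exceed $n^{-4}$. The set of minimizers then has volume at least $n^{-4(k-1)}/(k-1)!$, and hence prior mass at least $n^{-Ck}$. With $\beta=n\omega_n$, Jensen's inequality gives
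$$\int\widehat D\,d\Pi_{n,\omega_n}\le\frac1\beta\log\int e^{\beta\widehat D}\,d\Pi_{n,\omega_n}=-\frac1\beta\log\int e^{-\beta\widehat D}\,d\Pi\le\frac{Ck\log n}{n\omega_n}.\tag{14}$$

*The errors are negligible.* Let $G$ be the event on which (14) and the bound of Lemma 8 hold, so that $P(G^c)\le Cn^{-2}$. From now on, probabilities and expectations include a draw $\theta$ from the posterior. For any fixed $\delta>0$, the constants in the theorem can be chosen so that
$$E[\{\widehat D(\theta)+2\xi\}1_G]\le\delta\,\varepsilon_{n,k}^2.\tag{15}$$
There are three terms to check.

* We have $kn^{-2/3}\le\varepsilon_{n,k}^2$, by the first term of the rate if $k\le n^{1/6}$ and by the second otherwise. So (14) is small enough when $\omega_n\ge Cn^{-1/3}\log n$ with $C$ large.
* The ratio of $\kappa^2\log(1/\kappa)$ to $\kappa^{3/2}$ is small when $\kappa_0$ is small.
* The term $\min(\zeta,k^2\zeta^2)$ is $o(\varepsilon_{n,k}^2)$ uniformly in $k$. Indeed, $k^2\zeta^2=o(k^2n^{-2/3})$ for $k\le n^{1/6}$; $\zeta=o(n^{-1/3})$ for $n^{1/6}\le k\le n^{3/10}$; and $\zeta=o(\kappa^{3/2})$ for $k\ge n^{3/10}$.

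*Comparison of penalties.* By (13), there are constants $0<c_1<c_2$ such that $D/4\ge2c_1\sigma\lambda|u|^2$ and $7D/4\le c_2\sigma\lambda|u|^2$. On $G$, Lemma 8 yields
$$D_n(\theta)\ge\sigma\{2c_1\lambda|u|^2-V(t)\}-\xi,\qquad\min D_n\le-\sigma Z(c_2\lambda)+\xi.$$
The second bound uses the continuity of $V$ and the fact that strictly ordered paths are dense. For every $b>0$ we have $V(t)\le Z(b\lambda)+b\lambda|u|^2$. Therefore, on $G$,
$$\widehat D(\theta)+2\xi\ge\sigma\{Z(c_2\lambda)-Z(b\lambda)+(2c_1-b)\lambda|u|^2\}.\tag{16}$$

*Upper bound.* Taking $b=c_1$ in (16) gives
$$c\|\theta-\theta^\star\|^2\le\widehat D(\theta)+2\xi+\sigma\{Z(c_1\lambda)-Z(c_2\lambda)\}.$$
By (13), (15) and Lemma 7, the right side has expectation at most $C\varepsilon_{n,k}^2$ on $G$. The event $G^c$ contributes at most $Cn^{-2}$, because $\|\theta-\theta^\star\|\le1$.

*Lower bound.* Taking $b=K$ in (16) gives
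$$C\|\theta-\theta^\star\|^2\ge\sigma\{Z(c_2\lambda)-Z(K\lambda)\}-\{\widehat D(\theta)+2\xi\}.$$
By Lemma 7 and (13), there is $c_3>0$, independent of $\delta$, such that the first term is at least $c_3\varepsilon_{n,k}^2$ with probability at least $c_3$. Take $\delta=c_3^2/8$ in (15). By Markov's inequality, the probability that $G$ occurs and the second term exceeds $c_3\varepsilon_{n,k}^2/2$ is at most $c_3/4$. For large $n$, it follows that $\|\theta-\theta^\star\|>c\,\varepsilon_{n,k}$ with probability at least $c_3/2$.

For a minimizer of $R_n$, the same argument applies with $\widehat D(\theta)=0$. ∎
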